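# THE FLOW FUNCTION DECIDES THE APPROXIMABILITY OF TRAFFIC LIGHT OPTIMIZATION IN ROAD NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of cumulative flow by binary traffic lights in networks of scalar conservation laws with fixed turning fractions. The flow function $f$ is fixed, unimodal, and piecewise polynomial, with speed nonincreasing in the density. Light configurations are free of conflicts, lights that may be green together may also be green separately, and phase durations are unrestricted. Let $\lambda_f$ be the infimum of the flows, relative to capacity, at which $f$ lies below its concave envelope, with $\lambda_f=1$ for concave $f$. One linear program approximates the optimal value within the factor $\lambda_f$, up to any additive tolerance. Its size is polynomial in the input, the horizon, the road lengths and their inverses, and the inverse tolerance. Every failure of concavity makes approximation within some constant factor NP-hard. If $\lambda_f=0$, as for $f(\rho)=\rho(1-\rho)^2$, approximation within every constant factor is NP-hard. Both hardness results hold for junctions of size at most $2\times2$, and they persist when the binary controls are convexified.

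**Key words.** traffic networks, conservation laws, partial outer convexification, mixed-integer optimal control, hardness of approximation

**AMS subject classifications.** 35L65, 49L25, 68Q17, 90B20

## 1. Introduction.

The kinematic wave model of Lighthill and Whitham [15] and Richards [18] describes a road by a single function, which gives the flow in terms of the density. Its extension to networks [5] leads to optimization problems for traffic lights [8], in which binary controls act on the boundaries of hyperbolic equations. Our aim is to determine for which flow functions these problems can be solved with a guarantee.

Göttlich, Potschka, and Ziegler [9] pose the problem for a general unimodal flow function. They adapt the partial outer convexification (POC) approach of Sager, Bock, and Diehl [19] and obtain a fast two-stage heuristic. Their error bound needs artificial diffusion, depends on the spatial grid, and omits the flux maximization at junctions. They leave open whether a tractable algorithm with a provable guarantee exists.

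The closest positive results assume a concave flow function. Claudel and Bayen [4] showed that the compatible boundary data of a road then form a convex set; see [14] for networks. Han et al. [10] compare given periodic signals with their averages. For the cell transmission model with continuous controls, exact convex relaxations were found by Como, Lovisari, and Savla [6] and by Schmitt and Lygeros [21]; see [22] for a recent multi-commodity version. Hardness results such as [16] concern discrete queueing networks, in which there is no flow function.

In this paper, we answer the question of [9] for conflict-free, separately switchable lights without bounds on the phase durations. Piecewise polynomial flow functions with nonincreasing speed fall into exactly three classes, unless P = NP. Concave functions admit approximation to any accuracy. Nonconcave functions that agree with their concave envelope near the jam density admit some constant factor, but not every factor. All others admit no constant factor.

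The algorithm builds on the convexity found in [4] and on the monotonicity of cumulative counts used in [21]. The main contribution is the classification beyond concavity. The third class has a physical explanation: a large gap travels backward through a jam faster than a small one, so a jammed road acts as a threshold element.

## 2. Problem formulation.

We first write the model of [9] in terms of vehicle counts. We then state the optimization problem and the main result.

### 2.1. Traffic flow on road networks.

The network is a directed graph, loops allowed, whose edges $i\in E$ are roads $[0,L_i]$. Vehicles enter on the roads in $E^{\rm in}$ and leave freely from those in $E^{\rm out}$. An inner junction $v$ has incoming roads $\delta_v^{\rm in}$, outgoing roads $\delta_v^{\rm out}$, and turning fractions $d_{ij}\ge0$ with $\sum_jd_{ij}=1$. We assume throughout:

**(F)** The function $f:[0,1]\to\mathbb R$ is continuous and piecewise polynomial, with rational coefficients and breakpoints. It vanishes at $0$ and $1$, increases strictly on $[0,\rho^*]$, and decreases strictly on $[\rho^*,1]$.

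The following assumption is made only where stated. It holds for every concave $f$.

**(V)** The speed $f(\rho)/\rho$ is nonincreasing.

Let $f^*=f(\rho^*)$, let $\Lambda$ be a Lipschitz constant of $f$, and extend $f$ by zero. Demand and supply are $D(\rho)=f(\min(\rho,\rho^*))$ and $S(\rho)=f(\max(\rho,\rho^*))$. Put

$$\mathcal U_f=\{(\rho,q):0\le\rho\le1,\ 0\le q\le f(\rho)\}.$$

A road is described by a count function $N(t,x)$ with density $-\partial_xN$ and flux $\partial_tN$. The conservation law becomes $\partial_tN=f(-\partial_xN)$. We call a Lipschitz function $N$ a *subsolution* if $(-\partial_x\phi,\partial_t\phi)\in\mathcal U_f$ at every interior point where a function $\phi$, differentiable there, touches $N$ from above. In particular, $(-\partial_xN,\partial_tN)\in\mathcal U_f$ almost everywhere.

**Lemma 1.**

(a) *Maxima, uniform limits, and continuous concatenations in time of subsolutions are subsolutions.*

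(b) *A Lipschitz function is a subsolution if $(-\partial_xN,\partial_tN)$ lies almost everywhere in a convex subset of $\mathcal U_f$.*

(c) *Under* (V)*, if $N$ is a subsolution and $\Gamma$ is nondecreasing and $1$-Lipschitz, then $\Gamma(N)$ is a subsolution.*

(d) *Let $\phi$ touch a subsolution from above at a point $(t,x)$ with $0<t<T$, and be differentiable there. Then $\partial_t\phi\le S(-\partial_x\phi)$ if $x=0$, and $\partial_t\phi\le D(-\partial_x\phi)$ if $x=L$.*

*Proof.* Part (a) is standard for viscosity subsolutions [7], and (b) follows by mollification.

For (c), it suffices by (a) to treat smooth $\Gamma$ with $0<\Gamma'\le1$. If $\phi$ touches $\Gamma(N)$ from above, then $\Gamma^{-1}(\phi)$ touches $N$ from above. Now use that (V) makes $\mathcal U_f$ star-shaped about the origin.

For (d), replace $\phi$ by a $C^1$ function with the same differential for which the contact is strict. If $x=L$, then $N-\phi-\epsilon/(L-x)$ has interior local maxima converging to the contact point as $\epsilon\to0$. At these points,

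$$\partial_t\phi\le f\big(-\partial_x\phi-\epsilon(L-x)^{-2}\big)\le D(-\partial_x\phi).$$

For $x=0$, use the penalty $\epsilon/x$. ∎

Given initial densities $\rho_i^0$, set $N_i^0(x)=-\int_0^x\rho_i^0$. The cumulative inflow and outflow of road $i$ are

$$X_i(t)=N_i(t,0),\qquad Y_i(t)=N_i(t,L_i)-N_i^0(L_i).$$

A *flow* is a family of subsolutions $N_i$ on $[0,T]\times[0,L_i]$ with $N_i(0,\cdot)=N_i^0$ and

$$X_j=\sum_{i\in\delta_v^{\rm in}}d_{ij}Y_i\quad(j\in\delta_v^{\rm out}),\qquad \dot X_i\le D(\rho_i^{\rm in})\quad(i\in E^{\rm in}),\tag{1}$$

where $\rho_i^{\rm in}(t)$ is the given inflow density. In a flow, vehicles may be held back anywhere.

Each inner junction has a nonempty list $\Omega_v\subset\{0,1\}^{\delta_v^{\rm in}}$ of permitted configurations, with $1$ meaning green. We assume:

**(C1)** In each configuration, each outgoing road $j$ has at most one green incoming road $i$ with $d_{ij}>0$.

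**(C2)** If $a\in\Omega_v$ and $a'\le a$ is a nonzero binary vector, then $a'\in\Omega_v$.

The all-red configuration may or may not be permitted. Thus unsignalized diverges and the $2\times2$ junction of [9] are covered.

A *program* $A(t)$ selects a permitted configuration at every junction and switches finitely often. A flow is *compatible* with $A$ if $\dot Y_i=0$ wherever $A_i=0$.

Suppose that $A$ is constant on a time interval and that the state at its beginning is known. Standstill is a compatible continuation. By (C1), each junction relation in (1) reduces to $X_j=d_{ij}Y_i+\text{const}$ with at most one $i$. Hence the maximum of two compatible continuations is again one. By Lemma 1(a) and compactness, there is a greatest one. Concatenating these defines the *trajectory* $N^A$.

This is Perron's description of the usual solution, and we take it as the definition. After division of $N_j$ by $d_{ij}$, a green road and the roads it feeds form a Hamilton–Jacobi junction [11, 12]. The greatest subsolution is the solution without flux limitation, which corresponds to the junction flux $\min\{D(\rho_i),\min_jS(\rho_j)/d_{ij}\}$ prescribed by [9, (5)–(8)]. Inside the roads, its density is the entropy solution [13].

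### 2.2. Traffic light optimization.

The objective of [9, (9)] reads

$$J(N)=\sum_{i\in E}\int_0^{L_i}\big(N_i(T,x)-N_i^0(x)\big)\,dx+\sum_{j\in E\setminus E^{\rm in}}X_j(T).\tag{2}$$

It is affine and nondecreasing in $N$. We want to compute $J^*=\sup_AJ(N^A)$.

Outer convexification replaces the binary choice by

$$(\dot Y_i)_{i\in\delta_v^{\rm in}}\in f^*\operatorname{conv}(\Omega_v\cup\{0\})\quad\text{almost everywhere}.\tag{3}$$

By (C2), this condition is preserved when the nonnegative rates $\dot Y_i$ are decreased. Flows satisfying (3) are called *relaxed*, and $J^{\rm rlx}$ denotes the supremum of $J$ over them. This is a continuous counterpart of Stage I in [9]. Clearly $J^*\le J^{\rm rlx}$.

The function $f$ is fixed. An instance consists of the graph, the lists $\Omega_v$, rational numbers $d_{ij},L_i,T$, and piecewise constant rational data $\rho_i^0,\rho_i^{\rm in}$. Its *size* $n$ is the maximum of its encoding length, $T$, and all $L_i$ and $1/L_i$.

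We call the problem *$\lambda$-approximable* if an algorithm, given an instance and $\varepsilon>0$, returns a number in $[\lambda J^*-\varepsilon,\ J^*]$ in time polynomial in $n$ and $1/\varepsilon$.

### 2.3. Main result.

Let $\hat f$ be the least concave majorant of $f$ on $[0,1]$. The set $\{f<\hat f\}$ is semialgebraic, so it consists of finitely many open intervals, which we call *dents*. On each dent $\hat f$ is affine, and no dent contains $\rho^*$. Define

$$\lambda_f=\frac1{f^*}\inf\{f(\rho):f(\rho)<\hat f(\rho)\},\tag{4}$$

with $\lambda_f=1$ if there is no dent.

**Theorem 2.** *Assume* (F)*,* (C1)*, and* (C2)*.*

(a) *The problem is $\lambda_f$-approximable, and $\lambda_fJ^{\rm rlx}\le J^*\le J^{\rm rlx}$.*

(b) *If $f$ is not concave, there is $\lambda<1$ for which $\lambda$-approximation is NP-hard.*

(c) *If* (V) *holds and $\lambda_f=0$, then $\lambda$-approximation is NP-hard for every $\lambda\in(0,1]$.*

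*Parts* (b) *and* (c) *also hold for $J^{\rm rlx}$. They hold already when each junction has at most two incoming and two outgoing roads, and when $T$ and the road lengths belong to a finite set depending only on $f$ and $\lambda$.*

Under (V), no dent begins at $0$, so $\lambda_f=0$ means that a dent ends at the jam density $1$. Assuming (V) and P ≠ NP, we obtain the following classification.

| Class | Attainable factors | Examples |
|---|---|---|
| $\lambda_f=1$ | $1$ | $\rho(1-\rho)$; triangular functions |
| $0<\lambda_f<1$ | $\lambda_f$, but no factor close enough to $1$ | the polygon through $(0,0)$, $(\frac14,\frac14)$, $(\frac12,\frac3{20})$, $(\frac34,\frac18)$, $(1,0)$ |
| $\lambda_f=0$ | no positive constant | $\rho(1-\rho)^2$ |

The triangular function used in [9, section 5.3] borders on the last class. It enters that class when its congested branch $\frac12(1-\rho)$ is replaced by $(1-\rho)\big(\frac12-\epsilon(\rho-\frac12)\big)$, however small $\epsilon>0$ is.

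## 3. Discretization.

We construct a linear program for the envelope $\hat f$. Its unknowns are the counts at the ends of the roads and at the final time.

### 3.1. Dynamic constraints.

Fix a small rational $\delta>0$. Let $\tilde f$ be the concave envelope of the piecewise linear interpolant of $f$ on a uniform grid. With $O(1/\delta)$ grid points, the interpolation error is at most $\delta f^*\min(\rho,1-\rho)\le\delta\hat f(\rho)$, because $f$ is Lipschitz and is polynomial near both endpoints. The concave function $\tilde f+\delta\hat f$ then dominates $f$. Hence

$$(1-\delta)\hat f\le\tilde f\le\hat f.$$

Put $\tilde f^*=\max\tilde f$ and

$$\hat c(\tau,\xi)=\max\{q\tau-\rho\xi:(\rho,q)\in\mathcal U_{\hat f}\},$$

and define $c$ in the same way from $\tilde f$. Both functions are subadditive, nondecreasing in $\tau$, and at least $\max(0,-\xi)$. Moreover,

$$\hat c((1-\delta)\tau,\xi)\le c(\tau,\xi)\le\hat c(\tau,\xi),\qquad \hat c(\tau,\xi)=\max(0,-\xi)\ \text{ if }\tau\le|\xi|/\Lambda.\tag{5}$$

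The last identity follows from $\hat f(\rho)\le\Lambda\min(\rho,1-\rho)$.

Since $\mathcal U_{\hat f}$ is convex, $N$ is a subsolution for $\hat f$ if and only if

$$N(t,x)-N(t',x')\le\hat c(t-t',x-x')\tag{6}$$

for all pairs of points. These are the compatibility conditions of [4].

### 3.2. Discretized optimization problem.

Choose an integer $n_T\ge2$ such that $h=T/n_T$ satisfies $2\Lambda h\le\delta L_{\min}$, where $L_{\min}=\min_iL_i$. Let $t_k=kh$. On each road, with the road index suppressed, let $x_l=lL/n_T$ and

$$I(t,x)=\min_{0\le y\le L}\{N^0(y)+c(t,x-y)\}.$$

This is the minimum of a piecewise linear function with polynomially many pieces.

We introduce boundary counts $\nu_k(e)$ for $e\in\{0,L\}$, with increments $\Delta\nu_k=\nu_{k+1}-\nu_k$, and terminal counts $z_l$. At each junction we introduce multipliers $\omega_k^a\ge0$, $a\in\Omega_v$, with $\sum_a\omega_k^a\le1$. For $0\le k,k'<n_T$ and $1\le l\le n_T$, we require

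$$\nu_0(e)=N^0(e),\qquad 0\le\Delta\nu_k(e)\le h\tilde f^*,\tag{7a}$$

$$\nu_{k+1}(e)\le I(t_k,e),\qquad \nu_{k+1}(e)\le\nu_{k'}(L-e)+c(t_k-t_{k'+1},2e-L),\tag{7b}$$

$$z_l\le I(T,x_l),\qquad z_l\le\nu_k(e)+c(T-t_{k+1},x_l-e).\tag{7c}$$

At inner junctions and on entry roads, respectively, we require

$$\Delta\nu_k^i(L_i)=h\tilde f^*\sum_a\omega_k^aa_i,\qquad \Delta\nu_k^j(0)=\sum_id_{ij}\Delta\nu_k^i(L_i),\tag{7d}$$

$$\Delta\nu_k^i(0)\le\int_{t_k}^{t_{k+1}}\min\{D(\rho_i^{\rm in}),\tilde f^*\}\,dt.\tag{7e}$$

Let $J^{\rm LP}$ be the maximum, subject to (7), of

$$\sum_{i\in E}\Big(\frac{L_i}{n_T}\sum_lz_l^i-\int_0^{L_i}N_i^0\,dx\Big)+\sum_{j\notin E^{\rm in}}\nu_{n_T}^j(0).$$

All coefficients are rational.

**Lemma 3.** *It holds that $J^{\rm LP}\ge J^{\rm rlx}-\operatorname{poly}(n)\,(\delta+1/n_T)$.*

*Proof.* Let $N$ be a relaxed flow, regarded as a flow for $\hat f$. We shall sample it at the delayed times

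$$\varphi(t)=\kappa(t-h)_+,\qquad \kappa=(1-\delta)^2.$$

The delay is at most $\vartheta=2\delta T+h$.

*Removing vehicles.* On each entry road, set the inflow rate to zero during the $\vartheta$ time units before each jump of $\rho_i^{\rm in}$. Call the resulting inflow $X_i'$. The total removed mass is $\mu\le f^*n\vartheta$.

We propagate this change by setting $N_i'=\Gamma_i(N_i)$, where

$$\Gamma_i(y)=y\ \ (y\le0),\qquad \Gamma_i(X_i(t))=X_i'(t),$$

and $X_j'=\sum_id_{ij}Y_i'$ at junctions. By (5) and (6), $N_i(t,L_i)\le X_i((t-L_i/\Lambda)_+)$. These relations can therefore be solved recursively on time intervals of length $L_{\min}/\Lambda$. Inductively, each increment of $X_j'$ lies between zero and the corresponding increment of $X_j$. Thus $\Gamma_j$ is well defined, nondecreasing, and $1$-Lipschitz. By Lemma 1(c), $N'$ is a relaxed flow for $\hat f$.

The differences $R_i=N_i-N_i'$ are also subsolutions for $\hat f$, by the same lemma. Their total mass is at most $\mu$ at all times, and their flux is at most $\Lambda$ times their density. Hence $\sum_i\int R_i(T,x)\,dx\le\Lambda T\mu$. As $R_i$ is nonincreasing in $x$, we get

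$$J(N)-J(N')\le\Lambda T\mu\,(1+1/L_{\min}).$$

*Sampling.* Set $\nu_k(e)=N'(\varphi(t_k),e)$ and $z_l=N'(\varphi(T-h),x_l)$. Since $\kappa f^*\le\tilde f^*$, we obtain (7a), and (3) provides multipliers for (7d). By construction, $\dot X_i'(\varphi(t))\le D(\rho_i^{\rm in}(t))$ for almost every $t>h$, which gives (7e).

The first inequality of (7b) and both inequalities of (7c) follow from (5), (6), and

$$\varphi(t_{k+1})=\kappa t_k,\qquad \varphi(T-h)-\varphi(t_k)\le\kappa(T-t_{k+1}).$$

For the second inequality of (7b), let $\tau=t_k-t_{k'+1}$ and $\xi=2e-L$. By (6),

$$\nu_{k+1}(e)-\nu_{k'}(L-e)\le\hat c(\kappa(\tau+2h),\xi).$$

If $\tau+2h\le L/\Lambda$, the right side equals $\max(0,-\xi)\le c(\tau,\xi)$. Otherwise $2h\le\delta(\tau+2h)$, so $\kappa(\tau+2h)\le(1-\delta)\tau$, and (5) applies.

Finally, the delay changes each terminal count by at most $f^*(\vartheta+h)$. The quadrature error on road $i$ is at most $L_i^2/n_T$. ∎

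## 4. Computation of near-optimal solutions.

The algorithm has three steps.

1. **Solve** the linear program (7).
2. **Reconstruct** a timetable. In $[t_k,t_{k+1}]$, show each configuration $a$ for the time $h\omega_k^a\tilde f^*/f^*$, and all-red for the remaining time.
3. **Meter** the timetable. Give each green interval a quota of $\lambda_ff^*$ times its length, and let each junction serve these quotas in their given order.

The next lemma justifies step 3. It also shows that the flux maximization dropped in [9] does not affect the optimal value of the continuous problem, whether or not $f$ is concave. Executing a fixed service order as early as possible is a familiar device for timed event graphs [2].

**Lemma 4.** *Let $M$ be a flow compatible with a timetable $A$ that switches finitely often and takes values in the sets $\Omega_v\cup\{0\}$. Then some program has a trajectory $N\ge M$. If $A$ is itself a program and $\dot Y_i^M=f^*A_i$ at all lights, then $N^A\ge M$.*

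*Proof.* Let $A$ be constant between the times $0=s_0<\dots<s_K=T$. We define the new program together with its trajectory $N$. A junction is in *stage* $k$ if $k$ is the least index such that $Y_i^N(t)<Y_i^M(s_k)$ for some incoming road $i$. Exactly the roads satisfying this inequality are green. If there is no such index, the junction keeps an arbitrary permitted configuration.

In stage $k$, all incoming roads satisfy

$$Y_i^M(s_{k-1})\le Y_i^N(t)\le Y_i^M(s_k).\tag{8}$$

The selected roads are therefore green under $A$ on $(s_{k-1},s_k)$, and (C2) permits the configuration. Each switch occurs when a count reaches one of finitely many values. The rule thus defines a program.

Suppose that $N\ge M$ at time $s$. Consider an interval $[s,s']\subset[s_{l-1},s_l]$ inside which no count reaches its current target. We claim that $\max(N,M)$ is a compatible continuation for the new program. No junction is in a stage $k<l$, so there are two cases.

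If a junction is beyond stage $l$, then $Y_i^N\ge Y_i^M$ throughout the interval for all its incoming roads. Hence $X_j^N\ge X_j^M$ for its outgoing roads, and the maximum has the boundary values of $N$.

If it is in stage $l$, then (8) shows that $Y_i^N=Y_i^M$ is constant for every road that is red under $A$. By (C1), $N$ and $M$ then satisfy the relations $X_j=d_{ij}Y_i+\text{const}$ with the same constants, and so does their maximum. A road that is red under the new program has $Y_i^N=Y_i^M(s_l)\ge Y_i^M$, so its outflow stays constant in the maximum.

The entry conditions are also preserved under maxima. This proves the claim, and maximality gives $N\ge M$ on $[s,s']$. Induction yields the first assertion.

In the situation of the second assertion, every flow compatible with $A$ has $Y_i\le Y_i^M$ at all lights. If $N^A\ge M$ at time $s_{l-1}$, the junction counts of the two flows therefore agree at that time. Their maximum is a compatible continuation on $[s_{l-1},s_l]$, and induction applies again. ∎

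*Proof of Theorem 2(a).* Choose $\delta$ and $n_T$ so that the error in Lemma 3 is at most $\varepsilon/2$. The linear program has size polynomial in $n$ and $1/\varepsilon$.

Let $A$ be the timetable of step 2. Define boundary values at junctions by $\dot Y_i=f^*A_i$ and (1). At entries, interpolate $\nu_k(0)$ proportionally to the integrand in (7e). At exits, interpolate $\nu_k(L)$ linearly. All these functions take the values $\nu_k(e)$ at $t_k$. Their slopes lie in $[0,f^*]$, by (C1).

Together with $N^0$, they define data $N^b$ on the set $\Sigma=\{t=0\}\cup\{x=0\}\cup\{x=L\}$ of each road. These data satisfy (6):

- For two points on the same side, this follows from the slope bounds.
- For points on opposite lateral sides, it follows from (7b) and monotonicity in time.
- For $t'=0$ and $(t,x)$ on a lateral side, it also follows from (7b).
- For $t=0$ and $x'=e$, we have $N^0(x)-N^b(t',e)\le N^0(x)-N^0(e)\le\max(0,e-x)$.

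By subadditivity, the Lax–Hopf extension

$$M(t,x)=\min_{(t',x')\in\Sigma}\{N^b(t',x')+\hat c(t-t',x-x')\}$$

satisfies (6) and agrees with the data. It is a flow for $\hat f$ that is compatible with $A$. By (7c), $M(T,x)\ge M(T,x_l)\ge z_l$ for $x\le x_l$. Hence $J(M)\ge J^{\rm LP}$.

Now let $M'=\lambda_fM+(1-\lambda_f)N^0$. Its density and flux lie almost everywhere in the convex set

$$\{(\rho,q):0\le\rho\le1,\ 0\le q\le\min(\hat f(\rho),\lambda_ff^*)\}.$$

By (4), this set is contained in $\mathcal U_f$. Lemma 1(b) shows that $M'$ is a flow for $f$, again compatible with $A$. Lemma 4, whose rule is step 3, gives

$$J^*\ge J(M')\ge\lambda_fJ^{\rm LP}\ge\lambda_fJ^{\rm rlx}-\varepsilon/2.$$

Return $\lambda_fJ^{\rm LP}$, rounded down within $\varepsilon/2$. Letting $\varepsilon\to0$ proves $J^*\ge\lambda_fJ^{\rm rlx}$. ∎

In general, the resulting program switches according to vehicle counts. If $f$ is concave and all-red is permitted everywhere, the second assertion of Lemma 4 shows that the timetable of step 2 is already $\varepsilon$-optimal.

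## 5. Limits of approximation.

We now prove the hardness results. In both constructions, every junction permits any single green light and no two. Lemma 4 lets us bound $J^*$ from below by exhibiting a compatible flow. Our upper bounds hold for all flows, and hence for $J^{\rm rlx}$.

A road is called *jammed* or *empty* if its initial density is $1$ or $0$. On a jammed road, the number of vehicles that have passed any point is at most the outflow. On an empty road, it is at most the inflow. We use four building blocks, whose count functions are subsolutions by Lemma 1.

**Filling.** Suppose a road is at rest and has zero density on $[0,p]$. For $\theta\in(0,1)$, it can take in up to $\theta p$ vehicles, at rates up to $f(\theta)$, without outflow. To do so, add $(W(t)-\theta x)_+$ to its count function, where $W$ is the additional inflow. The same formula with $\theta=\rho^*$ lets an empty exit road take any inflow at rates up to $f^*$.

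**Discharging.** A jammed road delivers any outflow $Y$ with $0\le\dot Y\le f^*$ through

$$N=\max\{-x,\ Y(t)-L+\rho^*(L-x)\}.$$

Under (V), and as long as $Y\le L$, the function $\min(N,0)$ does the same without inflow. When $Y=L$, no vehicle remains.

**Connectors.** A connector is a short road with initial density $1/2$. Through $N=X(t)-x/2$, it transmits any flux up to $f(1/2)$ without delay. In every flow, its outflow is at least its inflow minus its length.

**Dead ends.** A dead end is an empty road that ends at a junction whose only outgoing road is a jammed loop. The loop can neither gain nor lose mass, and nothing moves on it. A dead end therefore never receives more vehicles than its length.

### 5.1. Case I: A dent at the jam density.

Assume (V) and $\lambda_f=0$. Put $g(r)=f(1-r)$ and $w=-\hat f'(1)>0$. There is a dent $(1-r_1,1)$, so that

$$g(r)\le wr\ \text{ on }[0,1],\qquad g(r)<wr\ \text{ on }(0,r_1),\qquad g(r_1)=wr_1.\tag{9}$$

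The function $g$ is nondecreasing on $(-\infty,r_1]$.

On a jammed road of length $1$, measure the distance $y=1-x$ from the exit and set $H=N-N^0$. Then $H$ is a subsolution of $\partial_tH=g(-\partial_yH)$ with zero initial values. The outflow is $H(t,0)$ and the inflow is $H(t,1)$. By (9), $\partial_tH+w\partial_yH\le0$ almost everywhere, whence

$$H(t,y)=0\quad\text{for }y\ge wt.\tag{10}$$

Let $P(m,\tau)$ be the largest possible inflow by time $1/w+\tau$ if the outflow is limited to $m$. It is nondecreasing in both arguments. For a road of length $\ell$, with outflow limit $\ell m$ and final time $\ell/w+\tau$, the corresponding value is $\ell P(m,\tau/\ell)$.

**Lemma 5.** *There are a rational $m>0$ and a number $p>0$, depending only on $f$, such that*

$$\lim_{\ell\to\infty}\ell P(m/2,4/\ell)=0,$$

*whereas $\ell P(3m/4,1/\ell)\ge p$ for infinitely many integers $\ell$.*

*Proof.* The subsolution $r_1(wt-y)_+$ shows that $P(m,\tau)\ge r_1w\tau$ for $m>r_1$ and small $\tau$.

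We next show that $P(m,\tau)=o(\tau)$ for small $m>0$. Fix $r_0\in(0,r_1)$, and take $m$ so small that

$$t_1=\frac{m}{wr_0-g(r_0)}<\frac1w.$$

The plane

$$\Pi(t,y)=m+g(r_0)t-r_0y=g(r_0)(t-t_1)-r_0(y-wt_1)$$

is a classical solution. It dominates $H$ on $y=0$. By (10), it also does so on $y=wt$ for $t\le t_1$. By comparison, it dominates $H$ in the triangle between these lines. Together with (10), this gives $H(t_1,y)\le r_0(wt_1-y)_+$.

For $t\ge t_1$, consider Hopf's solution [3] with these initial values,

$$B(t,y)=\max_{0\le r\le r_0}\{g(r)(t-t_1)-r(y-wt_1)\}.$$

It is a viscosity supersolution for $t>t_1$. Indeed, its subgradients are convex combinations of the vectors $(g(r),-r)$ with maximizing $r$, and the corresponding points $(r,g(r))$ lie on a line that dominates $g$ on $[0,r_0]$.

Since $g$ is nondecreasing up to $r_0$, the function $B+\epsilon/(1-y)$ is also a supersolution. It dominates $H$ at $t=t_1$ and near $y=1$. It does so at $y=0$ because $B\ge\Pi\ge m$ there. The comparison principle [7] and $\epsilon\to0$ give $H\le B$. Therefore

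$$P(m,\tau)\le\max_{0\le r\le r_0}\{g(r)\tau-(wr-g(r))(1/w-t_1)\}.$$

This maximum is nonnegative, so by (9) every maximizer $r$ tends to zero as $\tau\to0$. The maximum is at most $g(r)\tau=o(\tau)$.

Thus $m^*=\sup\{m:P(m,\tau)=o(\tau)\}$ is positive and finite. Choose a rational $m$ with $m/2<m^*<3m/4$. The first assertion is immediate. Moreover, $P(3m/4,\tau_k)\ge2p\tau_k$ for some $p>0$ and some sequence $\tau_k\to0$. The integers $\ell=\lfloor1/\tau_k\rfloor$ give the second assertion. ∎

*Proof of Theorem 2(c).* We use the following theorem of Alon, Feige, Wigderson, and Zuckerman [1]. There is $c_1>0$ such that, for every sufficiently large $\Delta$, it is NP-hard to approximate the independence number of graphs of maximum degree at most $\Delta$ within the factor $\Delta^{c_1}$.

Let $G$ be such a graph, without isolated vertices. Let it have $n_G$ vertices and independence number $\alpha$, so that $\alpha\ge n_G/(\Delta+1)$.

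*Parameters.* Take $m,p$ from Lemma 5. Fix rational numbers $\mu>0$ and $d\in(0,1)$, depending only on $f$, with

$$\mu\le\min\{1,\ f(1/2),\ \rho^*p\},\qquad df^*\le f(3/4).$$

Choose an integer $\ell\ge p$ with $\ell P(3m/4,1/\ell)\ge p$ and a rational $\epsilon\in(0,1)$ such that

$$\Delta\ell P(m/2,4/\ell)+(\Delta+2)\epsilon\le\frac{f^*}{\Delta+1}.\tag{11}$$

Put $t_0=\ell/w$ and $T=\lceil t_0\rceil+3$. An integer $K\ge\Delta$ is chosen below.

*Network.* Each vertex $u$ has $K$ *stock roads*. These are jammed entry roads of length $1$ with $\rho^{\rm in}=0$. Each sends the fraction $1/K$ into its own jammed *relay road* of length $\mu/K$, and the rest into its own empty exit road of length $1$.

The relay roads of $u$ are merged, two at a time, into one trunk. The trunk is then split, two ways at a time, into one jammed *delay road* of length $\ell$ for each edge at $u$. Each delay road receives the fraction $1/\deg u$. The intermediate roads, including the trunk, are connectors of total length $\epsilon$. There are at most $2K$ of them.

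For each edge of $G$, its two delay roads end at a common $2\times2$ junction. Both send the fraction $d$ into a dead end of length $d\ell m$, and the rest into an empty exit road of length $1$.

*Lower bound.* Take a maximum independent set and give green to all delay roads of its vertices. This is permitted, because no two of these roads end at the same junction. For each vertex of the set, proceed in three steps.

1. On $[0,t_0+1]$, each delay road follows $\min(N,0)$, where $N$ is a subsolution with outflow at most $3\ell m/4$ and $N(t_0+1,0)\ge p$. This requires no inflow. The dead end is filled with $\theta=3/4$. Since $N(t_0+1,x)\ge p-x$, the delay road ends with zero density on $[0,p]$. We then keep its vehicles at rest.
2. On $[t_0+1,t_0+2]$, discharge the relay roads completely, one after another, at the rate $f(1/2)$. Each delay road is filled with at most $\mu\le\rho^*p$ vehicles.
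3. On $[t_0+2,t_0+3]$, all $K$ stock roads simultaneously discharge $\rho^*\mu$ vehicles each. Each relay road is filled with $\rho^*\mu/K$ vehicles.

The last step alone contributes $K\rho^*\mu$ to the second sum in (2). Hence $J^*\ge\rho^*\mu K\alpha$.

*Upper bound.* Consider any flow. Let $\mu_u$ be the total outflow of the relay roads of $u$, and let $Z_u(t)$ be the outflow of its trunk. Then $\mu_u\le Z_u(T)+\epsilon$, and every delay road of $u$ has received at least $Z_u(t)/\Delta-\epsilon$ vehicles by time $t$. By (10), $Z_u(t_0)\le\Delta\epsilon$. Since $T\le t_0+4$,

$$Z_u(T)\le4f^*+\Delta\epsilon.$$

Call $u$ *heavy* if all its delay roads have outflow greater than $\ell m/2$. The two delay roads of an edge have total outflow at most $\ell m$, so the heavy vertices are independent. Every other vertex satisfies

$$Z_u(T)\le\Delta\ell P(m/2,4/\ell)+\Delta\epsilon.$$

With (11), we obtain

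$$\sum_u(\mu_u+\epsilon)\le4f^*\alpha+\frac{f^*n_G}{\Delta+1}\le5f^*\alpha.$$

The relay roads of $u$ are jammed, so they take in at most $\mu_u$ vehicles. Its stock roads therefore release at most $K\mu_u$. These roads, the junctions at their ends, and their exit roads contribute at most $3K\mu_u$ to $J$.

At most $\mu_u+\epsilon$ vehicles pass any point of a connector of $u$. These connectors and their inflows contribute at most $4K(\mu_u+\epsilon)$.

All remaining terms of (2) are bounded by $C_1n_G$ with $C_1$ independent of $K$, because all fluxes are at most $f^*$. Choose $K\ge C_1(\Delta+1)/f^*$. Then

$$\rho^*\mu K\alpha\le J^*\le J^{\rm rlx}\le36f^*K\alpha.\tag{12}$$

The ratio of the outer terms depends only on $f$. A $\lambda$-approximation of either value, with $\varepsilon\le\lambda\rho^*\mu/2$, thus approximates $\alpha$ within a factor independent of $\Delta$. This is NP-hard for large $\Delta$. For fixed $\Delta$, all parameters are constants, and the network has $O(n_G)$ roads. ∎

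### 5.2. Case II: A dent elsewhere.

We now use ring roads, whose long-term flux is at most $f$ evaluated at their mean density. A dent penalizes intermediate densities. Enforcing binary choices by a nonconcave objective is a classical idea; see [20].

*Proof of Theorem 2(b).* If no dent lies in $[0,\rho^*]$, then $f$ is concave there and (V) holds. If in addition a dent ends at $1$, part (c) applies. It remains to treat a dent $(a,b)$ with $b<1$ in one of two situations:

(i) The dent lies in $[0,\rho^*]$. We set $w=0$.

(ii) We have $f=\hat f$ near $1$. We set $w=-\hat f'(1)>0$.

Let $\sigma$ be the slope of $\hat f$ on $(a,b)$. Then $\sigma>0$ in (i) and $\sigma\ge-w$ in (ii). In both cases, $\beta=2\sigma+4w>0$. Put $c_0=b-a$ and

$$\psi(x)=2\big(f(a)+\sigma x-f(a+x)\big).$$

This function is nonnegative on $[0,1-a]$, positive on $(0,c_0)$, and zero at $0$ and $c_0$.

We use Petrank's theorem on three-dimensional matching [17]. There are constants $\Delta$ and $\gamma>0$ with the following property. Given a family $\mathcal T$ of triples on $3k$ elements, with each element in at most $\Delta$ triples, it is NP-hard to distinguish whether there are $k$ disjoint triples or at most $(1-\gamma)k$.

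Below, $\epsilon>0$ is a small rational number and $\theta=1-\epsilon$. Constants in $O(\cdot)$ depend only on $f$ and $\Delta$.

*Network.* Each element has a dead end of rational length in $[c_0/\theta,\ c_0/\theta+\epsilon]$.

Each triple has a $2\times2$ junction with a loop of length $1$, its *ring*, which turns entirely into itself. The ring initially holds a rational mass $\tilde a\in[a,a+\epsilon]$, packed at density $1$ at its downstream end. The second incoming road is a jammed entry road with $\rho^{\rm in}=1$, the *feeder*. Its length is $1$ in (i) and $\lceil wT\rceil$ in (ii).

The feeder sends one quarter of its outflow into the ring. The rest enters a connector and is divided equally among the dead ends of the three elements. This is done by binary diverges and merges, joined by connectors of length $\epsilon$. Define

$$R=2|\mathcal T|f(a)+\beta c_0k=O(k).$$

*Lower bound.* Suppose that there are $k$ disjoint triples. Each of their feeders releases $4c_0$ vehicles at a constant rate $q_0\le\min\{f(\theta),f(1/2)\}$, and the other feeders stay at rest. This takes the time $t_1=4c_0/q_0$, which is independent of $T$. The selected rings and all dead ends are filled with $c_0$ vehicles each. The rings have room for small $\epsilon$, because $b<1$.

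In (i), the feeders use the discharging formula. In (ii), the function $g(r)=f(1-r)$ is concave near $0$, with $g'(0)=w$. Take $q_0=g(r)$ for an $r$ in that range so small that $g(r)\ge(w-\epsilon)r$. With $y=L-x$, use

$$N-N^0=\max\{0,\ \min(4c_0,\ g(r)t-ry)\}.$$

This is a subsolution by Lemma 1(b). It contributes at least $4c_0(w-\epsilon)(T-t_1)$ to $J$.

At time $t_1$, give green to all rings. A ring with mass $m$ and count function $N^1$ at that time continues as

$$N(t,x)=\max\{N^1(x),\ N^1(0)-1+f(m)(t-t_1)-mx\}.$$

Both terms decrease by $m$ from $x=0$ to $x=1$, so (1) holds. The ring contributes at least $f(m)(T-t_1)-2$ to each of the two sums in (2). Adding up,

$$J^*\ge(T-t_1)\big(R-O(\epsilon k)\big)-O(k).\tag{13}$$

*Upper bound.* Consider any flow. Let $x_j(t)$ be one quarter of the outflow of the feeder of triple $j$. Its ring has the nondecreasing mass $m(t)=\tilde a+x_j(t)\le1$. Define the Lipschitz function

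$$\Psi(t)=\max_{0\le x\le1}\{N(t,x)+m(t)x\}.$$

Let $\Psi$ and $m$ be differentiable at $t$. The function $\Psi-mx$ touches $N$ from above at every maximizing $x$. An interior maximizer gives $\dot\Psi\le f(m)+\dot m$. If an endpoint is a maximizer, then both are, since $N(t,0)=N(t,1)+m$. Lemma 1(d) then gives $\dot\Psi\le S(m)$ and $\dot\Psi\le D(m)+\dot m$. As $f=\min(D,S)$, the same bound follows. Hence the ring contributes at most

$$2\int_0^Tf(m(t))\,dt+O(1).$$

In (ii), the flux integrated over a feeder is at most $w\int(1-\rho)\,dx\le4wx_j(t)$. The connectors, the dead ends, and the feeders in (i) contribute $O(k)$ in total. The dead ends impose

$$\sum_{j\ni e}x_j(t)\le c_0+O(\epsilon)\quad\text{for every element }e.\tag{14}$$

In particular, $a+x_j\le1$ for small $\epsilon$. We obtain

$$J\le\int_0^T\Big(2|\mathcal T|f(a)+\frac13\sum_e\sum_{j\ni e}\big(\beta x_j-\psi(x_j)\big)+O(\epsilon k)\Big)dt+O(k).\tag{15}$$

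By (14), each inner sum is at most $\beta c_0+O(\epsilon)$.

Now suppose that at most $(1-\gamma)k$ triples are disjoint, and fix $t$. For small $\epsilon$, (14) shows that the triples with $x_j>3c_0/4$ are disjoint. At least $3\gamma k$ elements therefore belong to none of them. For such an element, either $\sum_{j\ni e}x_j\le c_0/2$, or some $j\ni e$ has $x_j\in[c_0/(2\Delta),\,3c_0/4]$. Its inner sum is thus at most $\beta c_0-\eta+O(\epsilon)$, where

$$\eta=\min\Big\{\beta c_0/2,\ \min_{[c_0/(2\Delta),\,3c_0/4]}\psi\Big\}>0.$$

Inserting this into (15) gives

$$J^{\rm rlx}\le T\big(R-\gamma\eta k+O(\epsilon k)\big)+O(k).\tag{16}$$

Fix $\epsilon$ small and then an integer $T$ large, both independent of the matching instance. By (13), $J^*\ge T(R-\gamma\eta k/3)$ in the first case. By (16), $J^{\rm rlx}\le T(R-2\gamma\eta k/3)$ in the second. Since $R=O(k)$, the ratio of these bounds stays away from $1$. An approximation of $J^*$ or $J^{\rm rlx}$ with a factor sufficiently close to $1$ distinguishes the two cases. ∎

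## 6. Conclusion.

Under (F), (V), (C1), and (C2), and without bounds on phase durations, the number $\lambda_f$ places the traffic light problem of [9] in one of three approximation classes. For concave flow functions, which include both functions tested in [9], the relaxation (3) has no integer gap, and one linear program solves the hyperbolic problem to any tolerance. For all other flow functions the relaxed problem is itself NP-hard, so the difficulty cannot be removed by better rounding. If a dent reaches the jam density, no polynomial-time method estimates the optimum within a constant factor on all networks, unless P = NP. This applies in particular to methods that substitute a concave flow function.

The hardness results are worst-case statements about large networks with initially jammed roads, and they do not cover a single junction. We have not determined the best factor in the middle class, nor whether a constant factor is attainable when (V) fails and $\lambda_f=0$. Minimum green times and maximum red times are outside the scope of the algorithm.
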